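# A Stable Polynomial-Time Algorithm for Sparse Error Correction Near the Singleton Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^n$ can be recovered from $m$ linear measurements, any $s$ of which may be grossly wrong, only if $n+2s\le m$. Real Reed–Solomon codes attain this limit but can amplify noise exponentially in $m$. Convex and greedy methods are stable, but their guarantees stop well short of the limit. We show that the limit can be approached stably and in polynomial time when the measurement matrix may be designed. For every fixed $\varepsilon>0$ and all large $m$ with $n+2s\le(1-\varepsilon)m$, we construct a matrix with orthonormal columns and a decoder that works for every signal, every set of $s$ errors and every noise vector. Its error is at most $\exp(O(\varepsilon^{-4}))$ times the noise, independently of the dimensions. It follows that all $k$-sparse vectors in $\mathbb R^n$ can be stably and efficiently recovered from $2k+\lceil\varepsilon n\rceil$ measurements. It also follows that any stable recovery scheme can be protected against any fixed fraction of gross errors below $1/2$ with a constant factor more measurements. The measurements are values of meromorphic functions on a Riemann surface assembled from an expander graph.

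## 1 Introduction

Many recovery problems involve observations of the form
$$y=Ax^\star+e^\star+w,\qquad \|e^\star\|_0\le s. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ is the measurement matrix, the nonzero entries of $e^\star$ are arbitrarily large, and $w$ is a small dense noise. Nguyen, Chin and Tran [1] treat (1) within a general framework for signals that are sparse with respect to a set of atoms. Their extended gradient matching pursuit (GradMP) estimates the signal and the error together. For Gaussian $A$, its guarantee requires $s$ to be a sufficiently small fraction of $m$ [1, Section 5.6]. This raises the question of how many errors any stable and efficient method can correct.

There is an elementary limit. Some nonzero $x$ makes $Ax$ vanish on any $n-1$ prescribed coordinates. If $m<n+2s$, this $Ax$ is a difference of two $s$-sparse vectors, so $x$ cannot be distinguished from $0$. Hence recovery of all signals requires the Singleton bound
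$$n+2s\le m. \tag{2}$$
If the signal is known to be $k$-sparse, with $1\le k\le n/2$, the same argument on $2k$ columns gives $2k+2s\le m$.

One would like a scheme that approaches (2), runs in polynomial time, and amplifies noise by a factor independent of the dimensions. Any two of these properties are available from known methods. Our contribution is a scheme with all three, to our knowledge the first. Let $0<\varepsilon<1$, $m\ge100/\varepsilon^2$ and $n+2s\le(1-\varepsilon)m$. Theorem 3 gives a matrix $A$ with orthonormal columns and a polynomial-time decoder such that
$$\|\hat x-x^\star\|_2\le \exp(C\varepsilon^{-4})\,\frac{\|w\|_1}{\sqrt m}\le\exp(C\varepsilon^{-4})\,\|w\|_2 \tag{3}$$
for all $x^\star,e^\star,w$ in (1). These vectors may be chosen with full knowledge of $A$, and the decoder does not need the noise level. The matrix is specially designed, and we make no such claim for Gaussian matrices.

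The main ingredient is a quantitative version of the fact that a polynomial with more zeros than its degree vanishes identically. We construct spaces of functions that multiply as polynomials do, and in which a function that is *small* at slightly more points than its degree is small at almost all points. The loss does not grow with the number of points.

**Some examples.** In each example, $\varepsilon$ is fixed and the dimensions are large.

1) *Error correction at a fixed rate.* At rate $R=n/m$, we correct a fraction $(1-R-\varepsilon)/2$ of errors. No method can exceed $(1-R)/2$.

2) *Sparse vectors.* All $k$-sparse vectors are stably recovered from $2k+\lceil\varepsilon n\rceil$ measurements. When $k$ is proportional to $n$, this approaches the necessary number $2k$.

3) *Sparse vectors with gross errors.* It suffices to take $2k+2s+O(\varepsilon(n+s))$ measurements.

4) *General atoms.* Suppose a class of signals is stably recoverable from $m_0$ measurements. Then it is stably recoverable from $\lceil m_0/(1-2\eta-\varepsilon)\rceil$ measurements of which a fraction $\eta<(1-\varepsilon)/2$ is corrupted.

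**Connections to previous work.** Candès and Tao [2] showed that $\ell_1$ regression corrects a constant fraction of errors. For Gaussian matrices, Dwork, McSherry and Talwar [3] found that this fraction cannot exceed about $0.239$, however many measurements are taken. Karmalkar and Price [4] extended the result to sparse signals and asked whether a polynomial-time algorithm can tolerate every fraction below $1/2$. Their question concerns Gaussian matrices. We answer its counterpart for designed matrices, at nearly the optimal rate. The threshold for uniform sparse recovery by $\ell_1$ minimization with random measurements is also bounded away from $m=2k$ [5].

Other methods go further at a price. Nonconvex $\ell_p$ regression approaches the fraction $1/2$ [6], but is not known to run in polynomial time. List-decodable regression [7, 8] tolerates large error fractions using polynomially many measurements. Nguyen and Tran [9] correct dense errors when their locations are random. Spatial coupling [10] attains the information-theoretic rate for a random signal drawn independently of the matrix, which is a different requirement from recovering all signals.

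Real and complex Reed–Solomon codes meet (2) in the absence of noise [11, 12]. At constant rates and error fractions, adjacent errors lead to exponentially ill-conditioned systems; see [13]. Random frames remain well conditioned after many erasures [14, 15], but this does not provide a way to find unknown error locations. Expander-based codes approach the Singleton bound by grouping coordinates into large symbols [16, 17]. They count corrupted groups, whereas (1) counts individual coordinates.

Several of our tools are borrowed. Evaluating functions on a curve is Goppa's construction [18]. Finding an error locator through products of code spaces is the method of Welch and Berlekamp [19], extended to curves and to abstract pairs of codes in [20, 21]. Buser [22] built Riemann surfaces from cubic graphs to control their first eigenvalue. We also use the almost Euclidean subspaces of Kashin and of Garnaev and Gluskin [23, 24], and a classical level-set argument from elliptic equations. What is new here is the use of the spectral gap of the curve to obtain numerical stability, together with a decoder that exploits it.

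**Roadmap.** Section 2 presents the algorithm and analyzes it under three conditions. Section 3 constructs matrices that satisfy them. Section 4 treats general signal models, and Section 5 specializes to sparse vectors and low-rank matrices. Section 6 concludes. The Appendix explains how to compute the construction.

**Notation.** The entrywise product of vectors is $f\circ g$, and $f_J$ is the restriction of $f$ to a set $J$. We write
$$\sigma_s(d)=\min\{\|d-e\|_1:\|e\|_0\le s\},$$
so that $\sigma_s(y-Ax^\star)\le\|w\|_1$ in (1). The operator norm is $\|\cdot\|$. The symbols $c,C,C_0,\dots$ denote positive absolute constants, and the unnumbered ones may change between occurrences. Algorithms are stated in real arithmetic, with singular value decomposition and linear programming as polynomial-time primitives. Their fixed data can be computed to any number of bits in polynomial time.

## 2 The locate-and-fit algorithm

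Throughout this section, $m=bN$ for positive integers $b$ and $N$, and
$$n+2s+10N<m. \tag{4}$$
Later, $b$ will be a constant of order $1/\varepsilon$. Set
$$p=\lceil n/N\rceil+2,\qquad q=\lceil s/N\rceil+3 .$$
Since $(p+q+3)N\le n+s+10N$, condition (4) gives
$$(p+q+3)N+s<m. \tag{5}$$

The algorithm uses subspaces $L_2,\dots,L_{b-2}$ of $\mathbb R^m$. The space $L_a$ plays the role of the polynomials of degree $aN$, and the range of $A$ lies in $L_p$. The algorithm finds a vector $E\in L_q$ whose small entries mark the suspicious measurements. It discards those measurements and applies $\ell_1$ regression to the rest.

> **Algorithm 1: Locate and fit**
>
> **input:** $y$
>
> **proxy:** form the linear map $T:L_q\to\mathbb R^m$, $T(E)=P(E\circ y)$, where $P$ is the orthogonal projection onto $L_{p+q}^\perp$
>
> **identify:** let $W\subseteq L_q$ be spanned by the right singular vectors for the $N$ smallest singular values of $T$
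>
> **flatten:** find $E\in W$ with $\|E\|_\infty=1$ and at least $N$ entries equal to $\pm1$
>
> **prune:** discard $(q+1)N$ indices at which $|E_i|$ is smallest, and call the remaining set $J$
>
> **output:** $\hat x\in\arg\min_x\|(y-Ax)_J\|_1$

The flattening step is elementary. Start from $E=0$. While fewer than $N$ entries equal $\pm1$, choose a nonzero vector of $W$ that vanishes at those entries, and move along it until another entry reaches $\pm1$. At most $N$ moves are needed.

### 2.1 Conditions on the measurement matrix

**Definition 1 (Multiplicative family).** The spaces $L_a$ form a multiplicative family if $\dim L_a\ge(a-\tfrac12)N$, and $f\circ g\in L_{a+a'}$ whenever $f\in L_a$, $g\in L_{a'}$ and $a+a'\le b-2$.

**Definition 2 (Propagation of smallness).** The family propagates smallness with loss $K(\cdot)$ if the following holds for every $a$, every $f\in L_a$, every $\tau\ge0$ and every $\theta\in(0,1)$. If $|f_i|\le\tau$ for more than $(a+1)N$ indices, then $|f_i|\le K(\theta)\tau$ for all but at most $\theta m$ indices.

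We will also use the contrapositive. For $f\in L_a$ and $\mu>0$,
$$\#\{i:|f_i|\ge\mu\}>\theta m\quad\Longrightarrow\quad\#\{i:|f_i|<\mu/K(\theta)\}\le(a+1)N. \tag{6}$$

Definition 2 permits a few very large entries. The last condition prevents the vectors $Ax$ from being concentrated on such entries.

**Definition 3 (Spread subspace).** A subspace of $\mathbb R^m$ is $\beta$-spread, where $0<\beta\le1$, if all its vectors satisfy $\|f\|_1\ge\beta\sqrt m\,\|f\|_2$.

### 2.2 Performance guarantee

**Theorem 1.** *Assume (4). Let $(L_a)$ be a multiplicative family that propagates smallness with loss*
$$K(\theta)=\big(e^{b^2}/\theta\big)^{C_0b}. \tag{7}$$
*Let $A\in\mathbb R^{m\times n}$ have orthonormal columns that span a $\beta$-spread subspace of $L_p$. Then, for every $y$ and every $x^\star$, Algorithm 1 returns $\hat x$ with*
$$\|\hat x-x^\star\|_2\le\Lambda\,\frac{\sigma_s(y-Ax^\star)}{\sqrt m},\qquad \Lambda=\big(e^{b^2}/\beta\big)^{Cb^2}. \tag{8}$$

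Write $\mathrm{Dec}(y)$ for the output. The guarantee survives inexact measurement matrices.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\|\tilde A-A\|\le1/(2\Lambda)$ and $y=\tilde Ax^\star+e^\star+w$ with $\|e^\star\|_0\le s$. The iterates $x^0=0$, $x^{t+1}=x^t+\mathrm{Dec}(y-\tilde Ax^t)$ satisfy*
$$\|x^t-x^\star\|_2\le2^{-t}\|x^\star\|_2+2\Lambda\|w\|_1/\sqrt m .$$

Indeed, (8) applies at each step to the signal $x^\star-x^t$ and the noise $w+(\tilde A-A)(x^\star-x^t)$.

Two comments are in order.

1) The bound does not involve the magnitudes of the gross errors. When $w=0$ in (1), Algorithm 1 recovers $x^\star$ exactly.

2) The pruning step need not remove every gross error. It only has to leave so few that $\ell_1$ regression can correct them.

The proof of Theorem 1 rests on two lemmas, both under its assumptions. Put
$$d=y-Ax^\star,\qquad \omega=\sigma_s(d)/m .$$

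**Lemma 1.** *For every $\theta\in(0,1)$ there is a set $B$ with $|B|\le2\theta m$ such that $|d_i|\le H(\theta)\,\omega$ for all $i\in J\setminus B$, where*
$$H(\theta)=K\big(\tfrac1{2b}\big)\Big(2b^2K(\theta)+\frac b{\sqrt\theta}\Big).$$

**Lemma 2.** *Every $f$ in the range of $A$ and every set $J$ with $|J|\ge(p+2)N$ satisfy*
$$\|f_J\|_1\ge\nu\sqrt m\,\|f\|_2,\qquad \nu=\frac{\beta}{2b\,K(\beta^2/8)} .$$

*Proof of Theorem 1.* Apply Lemma 1 with $\theta=\nu^2/32$, and let $h=A(\hat x-x^\star)$. Optimality of $\hat x$ gives $\|(d-h)_J\|_1\le\|d_J\|_1$. Use $|d_i-h_i|\ge|h_i|-|d_i|$ on $J\setminus B$, and $|d_i-h_i|\ge|d_i|-|h_i|$ on $J\cap B$. This yields
$$\|h_J\|_1\le2\|h_B\|_1+2\|d_{J\setminus B}\|_1\le2\sqrt{2\theta m}\,\|h\|_2+2mH(\theta)\omega .$$
By (5), $|J|=m-(q+1)N\ge(p+2)N$. So Lemma 2 bounds the left side below by $\nu\sqrt m\|h\|_2$. Since $2\sqrt{2\theta}=\nu/2$,
$$\|\hat x-x^\star\|_2=\|h\|_2\le\frac{4H(\theta)}{\nu}\cdot\frac{\sigma_s(d)}{\sqrt m}.$$
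Finally, (7) gives $1/\nu\le(e^{b^2}/\beta)^{Cb}$, and hence $H(\theta)\le(e^{b^2}/\beta)^{Cb^2}$. ∎

*Proof of Lemma 1.* Write $d=e+w$ with $\|e\|_0\le s$ and $\|w\|_1=m\omega$. At most $N$ entries of $w$ exceed $b\omega$ in modulus. So there is a set $S$ with
$$|S|\le s+N,\qquad |d_i|\le b\omega\quad(i\notin S).$$

The vectors of $L_q$ that vanish on $S$ form a space of dimension at least $(q-\frac12)N-s-N\ge N$. For any such vector $E'$ we have $E'\circ Ax^\star\in L_{p+q}$, and therefore
$$\|T(E')\|_2=\|P(E'\circ d)\|_2\le b\omega\|E'\|_2 .$$
By the min–max principle, the $N$ smallest singular values of $T$ are at most $b\omega$. For the vector $E$ chosen by the algorithm, $r=T(E)$ thus satisfies
$$\|r\|_2\le b\omega\sqrt m . \tag{9}$$

Since $r=P(E\circ d)$, the vector $F=E\circ d-r$ belongs to $L_{p+q}$. By (9), at most $N$ entries of $r$ exceed $b^{3/2}\omega$ in modulus. Outside these entries and $S$, we have $|F_i|\le2b^2\omega$. This covers at least $m-s-2N$ indices, which is more than $(p+q+1)N$ by (5).

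Propagation of smallness now gives $|F_i|\le2b^2K(\theta)\omega$ outside at most $\theta m$ indices. Also, (9) gives $|r_i|\le b\omega/\sqrt\theta$ outside at most $\theta m$ indices. Let $B$ be the union of these two exceptional sets. Then
$$|E_id_i|\le\Big(2b^2K(\theta)+\frac b{\sqrt\theta}\Big)\omega\qquad(i\notin B). \tag{10}$$

The vector $E$ has at least $N>m/(2b)$ entries of modulus one. By (6), at most $(q+1)N$ of its entries have modulus below $1/K(\frac1{2b})$. The pruning step discards all of these. Dividing (10) by $|E_i|$ for $i\in J\setminus B$ completes the proof. ∎

*Proof of Lemma 2.* Let $f\neq0$ and $\mu=\beta\|f\|_2/(2\sqrt m)$. The entries of modulus below $\mu$ contribute at most $\beta\sqrt m\|f\|_2/2$ to $\|f\|_1$, so the other entries contribute at least as much. By Cauchy–Schwarz, there are at least $\beta^2m/4$ of them.

By (6) with $\theta=\beta^2/8$, all but at most $(p+1)N$ entries of $f$ have modulus at least $\mu/K(\beta^2/8)$. The set $J$ contains at least $N=m/b$ of these entries. Summing over them gives the claim. ∎

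## 3 A construction from expander surfaces

We now show that the conditions of Section 2 can be met with a loss independent of $N$.

**Theorem 2.** *For every integer $b\ge4$ and every even $N\ge4$, there is a multiplicative family in $\mathbb R^{bN}$ that propagates smallness with the loss (7), where $C_0$ is an absolute constant. Orthonormal bases of its spaces can be computed deterministically to $\ell$ bits in time polynomial in $b$, $N$ and $\ell$.*

Together with Theorem 1, this gives our main result.

**Theorem 3.** *Let $0<\varepsilon<1$, $m\ge100/\varepsilon^2$, $n\ge1$, $s\geq 0$ and $n+2s\le(1-\varepsilon)m$. There are a matrix $A\in\mathbb R^{m\times n}$ with orthonormal columns and a polynomial-time decoder such that, for all $y\in\mathbb R^m$ and $x^\star\in\mathbb R^n$,*
$$\|\mathrm{Dec}(y)-x^\star\|_2\le\Lambda_\varepsilon\frac{\sigma_s(y-Ax^\star)}{\sqrt m},\qquad\Lambda_\varepsilon=\exp(C\varepsilon^{-4}). \tag{11}$$
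*A randomized polynomial-time construction produces such a matrix with probability at least $1-2e^{-c\varepsilon m}$. For fixed $\varepsilon$, a deterministic polynomial-time construction achieves (11) with $m^{o(1)}$ in place of $\Lambda_\varepsilon$.*

*Proof.* Let $b=\lceil20/\varepsilon\rceil$, and let $N$ be the largest even integer with $bN\le m$. Then $N\ge4$, $bN\ge m/2$, $2b\le\varepsilon m/2$ and $10N\le\varepsilon m/2$. Consequently,
$$bN-10N>m-2b-\varepsilon m/2\ge(1-\varepsilon)m\ge n+2s .$$
Thus (4) holds for $bN$ measurements. We make the remaining rows of $A$ zero and ignore them when decoding. This changes the bound by a factor of at most $\sqrt2$.

By [23, 24], $\mathbb R^{bN}$ has a subspace $V$ of codimension $N$ that is $\beta$-spread with $\beta=c/\sqrt{b\log(eb)}$. The kernel of an $N\times bN$ Gaussian matrix has this property with probability at least $1-2e^{-cN}$. Take the family of Theorem 2. Since
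$$\dim(L_p\cap V)\ge(p-\tfrac32)N\ge n,$$
we can choose $n$ orthonormal columns in $L_p\cap V$. Theorem 1 then gives (11).

For the deterministic statement, use the theorem of Guruswami, Lee and Razborov [25]. It constructs in polynomial time a $\beta$-spread subspace of codimension at most $N$ with $1/\beta\le(b\log\log m)^{O(\log\log m)}$. For fixed $b$, the constant in (8) is then $m^{o(1)}$. ∎

The rest of this section proves Theorem 2.

### 3.1 The surface and its functions

For every even $N\ge4$, there is a connected cubic bipartite multigraph on $N$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$ [26]. It can be found in polynomial time [27]. Since $3-2\sqrt2>1/6$, any real numbers $h_v$ with mean $\bar h$ satisfy
$$\sum_v(h_v-\bar h)^2\le6\sum_{\text{edges }vv'}(h_v-h_{v'})^2. \tag{12}$$
Split the edges into three perfect matchings. Write $\pi_j(v)$ for the partner of $v$ in the $j$-th matching.

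Let $\alpha_1=3$, $\alpha_2=6$ and $\alpha_3=9$. Fix a rational absolute constant $\rho\in(0,1/4)$, small enough for the Appendix. Let $\Omega$ be the Riemann sphere with the three discs $|z-\alpha_j|<\rho$ removed. The involution
$$\gamma_j(z)=\alpha_j+\frac{\rho^2}{z-\alpha_j}$$
exchanges the inside and the outside of the $j$-th boundary circle. On that circle it is complex conjugation.

Take one copy of $\Omega$, called a *sheet*, for each vertex. Glue the $j$-th circle of sheet $v$ to the $j$-th circle of sheet $\pi_j(v)$, using $\gamma_j$ as the transition map. The result is a compact connected Riemann surface $X$. Its Euler characteristic is $-N$, so its genus is $g=N/2+1$.

A meromorphic function on $X$ is a tuple $f=(f_v)$ of functions, each meromorphic on a neighborhood of $\Omega$, such that
$$f_v(z)=f_{\pi_j(v)}(\gamma_j(z))\qquad\text{near the $j$-th circle}. \tag{13}$$
For $a\ge2$, let $\mathcal F_a$ be the real vector space of such functions with two further properties:

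- the only poles are at the $N$ points $z=\infty$, each of order at most $a$;
- $f_v(\bar z)=\overline{f_v(z)}$ for every $v$.

Since $aN>2g-2$, the Riemann–Roch theorem shows that the complex space defined by the first property has dimension $aN-g+1$. The maps $\gamma_j$ commute with conjugation, so $f_v(z)\mapsto\overline{f_v(\bar z)}$ is an antilinear involution of that space. Its fixed space is $\mathcal F_a$. Hence
$$\dim_{\mathbb R}\mathcal F_a=(a-\tfrac12)N. \tag{14}$$
A nonzero $f\in\mathcal F_a$ has at most $aN$ poles counted with multiplicity, and so it has at most $aN$ zeros.

The *sample points* are $z=1/b,2/b,\dots,1$ on every sheet. There are $m=bN$ of them, and the functions of $\mathcal F_a$ are real at these points. Let $L_a\subseteq\mathbb R^m$ consist of the vectors of sample values of functions in $\mathcal F_a$. Evaluation is injective for $a<b$, by the bound on the number of zeros. Also $\mathcal F_a\mathcal F_{a'}\subseteq\mathcal F_{a+a'}$. Therefore $(L_a)$ is a multiplicative family.

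### 3.2 Propagation of smallness

Let $X_0$ be the part of $X$ on which $|z|<30$. We measure area on $X_0$ by Lebesgue measure on each sheet, so its area is a fixed multiple of $N$. Around sample point $i$, let $D_i\supset D_i'\supset D_i''$ be the open discs of radii $\frac1{2b}$, $\frac1{4b}$ and $\frac1{8b}$. The discs $D_i$ are disjoint and lie in $X_0$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,12]$ and $1$ on $[24,\infty)$. On each sheet, define
$$\psi(z)=\int_0^{|z|}\frac{\chi(t)}t\,dt .$$
Then $\psi$ vanishes near the boundary circles and on all the discs $D_i$. Near infinity it equals $\log|z|$ plus a constant. In the finite plane, its Laplacian is supported in $12\le|z|\le24$, satisfies $0\le\Delta\psi\le C$, and has integral $2\pi$.

Fix $2\le a\le b-2$ and a nonzero $f\in\mathcal F_a$. Put
$$u=\log|f|-a\psi .$$
The term $a\psi$ cancels the poles. Thus $u$ is bounded above on $X$, and is smooth except at finitely many points where it tends to $-\infty$. Away from those points, $\Delta u=-a\Delta\psi$, where the right side is zero near the points at infinity. Let $M$ be a median of $u$ on $X_0$.

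The next two lemmas compare the sample values with $M$.

**Lemma 3.** *For every $\lambda\ge0$,*
$$\int_{X_0}(u-M-\lambda)_+\le CbN\,e^{-\lambda/(C_1b)}. \tag{15}$$
*Consequently, for every $\theta\in(0,1)$, all but at most $\theta m$ indices satisfy*
$$\sup_{D_i'}u\le M+C_2b\log(b/\theta).$$

**Lemma 4.** *At all but at most $(a+1)N$ sample points, $u\ge M-5C_3b^3$.*

*Proof of Theorem 2.* Suppose $|f|\le\tau$ at more than $(a+1)N$ sample points. We may assume $f\ne0$. The bound of Lemma 4 holds at one of these points, so $e^M\le\tau e^{5C_3b^3}$. By Lemma 3, all but at most $\theta m$ sample values then have modulus at most
$$\tau\,e^{5C_3b^3}(b/\theta)^{C_2b}\le\tau\big(e^{b^2}/\theta\big)^{C_0b}.$$
This is (7). The computation of the bases is given in the Appendix. ∎

To prove the lemmas, we need two facts about the Dirichlet energy $\mathcal E(\varphi)=\int_X|\nabla\varphi|^2$. This energy does not depend on the choice of conformal coordinates.

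*A Poincaré inequality.* If $\varphi$ is Lipschitz on $X$ and vanishes on at least half of $X_0$, then
$$\int_{X_0}\varphi^2\le C\,\mathcal E(\varphi). \tag{16}$$
To see this, let $h_v$ be the mean of $\varphi$, and $\mathcal E_v$ its energy, over the part of $X_0$ in sheet $v$. That part is a fixed bounded connected domain with smooth boundary. Its Poincaré inequality bounds the integral of $(\varphi-h_v)^2$ by $C\mathcal E_v$. Its trace inequality shows that the mean of $\varphi$ on each boundary circle is within $C\sqrt{\mathcal E_v}$ of $h_v$.

The gluing preserves arc length, so adjacent sheets have the same mean on their common circle. Hence $(h_v-h_{v'})^2\le C(\mathcal E_v+\mathcal E_{v'})$ on every edge. By (12),
$$\int_{X_0}(\varphi-\bar h)^2\le C\mathcal E(\varphi).$$
Restricting the integral to the zero set of $\varphi$ gives $\bar h^2\,\mathrm{area}(X_0)\le C\mathcal E(\varphi)$. These two bounds imply (16). This is the only place where expansion is used.

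*An energy identity.* Let $G$ be continuous and piecewise linear, with slopes in $\{0,1\}$, and zero near $-\infty$. Then $\varphi=G(u)$ is Lipschitz and vanishes near the singular points of $u$. Since $X$ has no boundary, Green's formula gives
$$\mathcal E(\varphi)=\int_X\nabla\varphi\cdot\nabla u=-\int_X\varphi\,\Delta u=a\int_{X_0}\varphi\,\Delta\psi . \tag{17}$$

*Proof of Lemma 3.* For $t\ge M$, let
$$\varphi=(u-t)_+,\qquad I(t)=\int_{X_0}\varphi,\qquad U(t)=\mathrm{area}\big(X_0\cap\{u>t\}\big).$$
The function $\varphi$ vanishes on at least half of $X_0$. By Cauchy–Schwarz, (16) and (17),
$$I(t)^2\le U(t)\int_{X_0}\varphi^2\le C\,U(t)\,\mathcal E(\varphi)\le C_1b\,U(t)\,I(t).$$
So $I(t)\le C_1b\,U(t)$, and in particular $I(M)\le CbN$. The function $I$ is absolutely continuous, with $I'=-U\le-I/(C_1b)$ almost everywhere. Integration gives (15).

On $D_i$ we have $u=\log|f|$, so $(u-M-\lambda)_+$ is subharmonic there. The mean value inequality gives
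$$\sup_{D_i'}(u-M-\lambda)_+\le\frac{16b^2}\pi\int_{D_i}(u-M-\lambda)_+ .$$
Sum over $i$ and use (15). The number of indices with $\sup_{D_i'}u>M+\lambda+1$ is at most $Cb^2m\,e^{-\lambda/(C_1b)}$. This is at most $\theta m$ when $\lambda+1=C_2b\log(b/\theta)$ and $C_2$ is large enough. ∎

*Proof of Lemma 4.* Let $\lambda=C_3b^3$ and $\varphi=\min\{(u-M+\lambda)_+,\lambda\}$. By (17), $\mathcal E(\varphi)\le2\pi aN\lambda$. The function $\lambda-\varphi$ vanishes on $\{u\ge M\}$ and equals $\lambda$ on $\{u\le M-\lambda\}$. Applying (16) to it, we obtain
$$\mathrm{area}\big(X_0\cap\{u\le M-\lambda\}\big)\le CbN/\lambda . \tag{18}$$

Choose $C_3$ large, and exclude three kinds of indices.

1) Those for which $D_i$ contains a zero of $f$. There are at most $aN$.

2) Those for which $u\le M-\lambda$ throughout $D_i''$. Each such disc has area $\pi/(64b^2)$, so by (18) there are at most $N/2$.

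3) Those for which $\sup_{D_i'}u>M+\lambda$. By Lemma 3 with $\theta=1/(2b)$, there are at most $N/2$.

For every remaining index, $M+\lambda-u$ is nonnegative and harmonic on $D_i'$. It is at most $2\lambda$ at some point of $D_i''$. By Harnack's inequality, it is at most $6\lambda$ at the center. Thus $u\ge M-5\lambda$ at that sample point. ∎

## 4 A more general recovery problem

In [1], the signal is sparse with respect to a general set of atoms. Since Theorem 3 protects an arbitrary vector, it can be applied to the compressed measurements of such a signal.

**Theorem 4.** *Let $\mathcal M\subseteq\mathbb R^n$ and $\Phi\in\mathbb R^{m_0\times n}$. Suppose a decoder $\mathrm{Dec}_0$ satisfies*
$$\|\mathrm{Dec}_0(\Phi x+w)-x\|_2\le\kappa\|w\|_2+\tau(x)\qquad\text{for all }x\in\mathcal M,\ w\in\mathbb R^{m_0}. \tag{19}$$
*Let $0<\varepsilon<1$, $m\ge100/\varepsilon^2$ and $m_0+2s\le(1-\varepsilon)m$. Then there are a matrix $\Psi\in\mathbb R^{m\times n}$ with $\Psi^{\mathsf T}\Psi=\Phi^{\mathsf T}\Phi$ and a decoder whose output satisfies*
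$$\|\hat x-x^\star\|_2\le\kappa\Lambda_\varepsilon\frac{\sigma_s(y-\Psi x^\star)}{\sqrt m}+\tau(x^\star)$$
*for all $x^\star\in\mathcal M$ and all $y$. It runs in polynomial time apart from one call to $\mathrm{Dec}_0$.*

*Proof.* Take $A\in\mathbb R^{m\times m_0}$ from Theorem 3. Set $\Psi=A\Phi$ and $\hat x=\mathrm{Dec}_0(\mathrm{Dec}(y))$. Apply (11) to the vector $\Phi x^\star$, and then apply (19) with $w=\mathrm{Dec}(y)-\Phi x^\star$. ∎

The term $\tau(x)$ accounts for an approximation error or a stopping tolerance. The matrix $\Psi$ has the same restricted isometry constants as $\Phi$ for every set of atoms. In particular, $\mathrm{Dec}_0$ may be GradMP whenever its convergence conditions hold and its projections can be computed.

The gross error is recovered as well. If $y=\Psi x^\star+e^\star+w$, then $y-A\,\mathrm{Dec}(y)$ is within $(1+\Lambda_\varepsilon)\|w\|_2$ of $e^\star$.

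## 5 Some estimates

### 5.1 Sparse signal recovery

**Corollary 2.** *Let $0<\varepsilon<1$, $n\ge100/\varepsilon^2$ and $m_0=2k+\lceil\varepsilon n\rceil<n$. There are a matrix $\Phi\in\mathbb R^{m_0\times n}$ with orthonormal rows and a polynomial-time decoder with the following property. For all $x^\star\in\mathbb R^n$ and all $w$, given $y=\Phi x^\star+w$, it returns $\hat x$ with*
$$\|\hat x-x^\star\|_2\le\Lambda_\varepsilon\frac{\sigma_k(x^\star)}{\sqrt n}+(1+\Lambda_\varepsilon)\|w\|_2 .$$

*Proof.* Since $(n-m_0)+2k\le(1-\varepsilon)n$, Theorem 3 gives a matrix $A\in\mathbb R^{n\times(n-m_0)}$ that corrects $k$ errors. Choose $\Phi$ so that $\Phi^{\mathsf T}\Phi=I-AA^{\mathsf T}$. With $\zeta=-A^{\mathsf T}x^\star$,
$$\Phi^{\mathsf T}y=A\zeta+x^\star+\Phi^{\mathsf T}w .$$
By (11), $\hat\zeta=\mathrm{Dec}(\Phi^{\mathsf T}y)$ satisfies
$$\|\hat\zeta-\zeta\|_2\le\Lambda_\varepsilon\big(\sigma_k(x^\star)/\sqrt n+\|w\|_2\big).$$
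Return $\hat x=\Phi^{\mathsf T}y-A\hat\zeta$. Its error is $A(\zeta-\hat\zeta)+\Phi^{\mathsf T}w$. ∎

Suppose $k/n$ is a fixed constant below $1/2$. For every fixed $\delta>0$ and all large $n$, Corollary 2 gives uniform recovery from at most $(2+\delta)k$ measurements, with noise amplification independent of $n$.

### 5.2 Sparse signal recovery with gross errors

Combining Corollary 2 with Theorem 4 gives the following.

**Corollary 3.** *Under the assumptions of Corollary 2, let $m\ge100/\varepsilon^2$ and*
$$m\ge\frac{2k+2s+\lceil\varepsilon n\rceil}{1-\varepsilon}.$$
*There are a matrix $\Psi\in\mathbb R^{m\times n}$ with $\|\Psi\|=1$ and a polynomial-time decoder such that, for all $x^\star$ and $y$,*
$$\|\hat x-x^\star\|_2\le\exp(C\varepsilon^{-4})\left(\frac{\sigma_k(x^\star)}{\sqrt n}+\frac{\sigma_s(y-\Psi x^\star)}{\sqrt m}\right).$$

Recall that $m\ge2k+2s$ is necessary even without noise and with unlimited computation. Thus, when $k$ and $s$ are proportional to $n$ and the matrix may be designed, stable polynomial-time recovery has the same asymptotic threshold as identifiability.

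### 5.3 Very sparse vectors and low-rank matrices

For $k$-sparse vectors, CoSaMP satisfies (19) with $m_0=O(k\log(en/k))$ normalized Gaussian measurements, with high probability [28]. For $n_1\times n_2$ matrices of rank at most $k$, ADMiRA does so with $m_0=O(k(n_1+n_2))$ [29, 30]. In both cases, $\kappa$ is an absolute constant and $\tau$ decreases geometrically with the number of iterations. Theorem 4 with $\varepsilon=\frac12-\eta$ gives the next result.

**Corollary 4.** *Fix $0\le\eta<1/2$. Let $m_0$ be as above, for either signal model, and let*
$$m\ge\max\Big\{\frac{2m_0}{1-2\eta},\ \frac{400}{(1-2\eta)^2}\Big\}.$$
*There is a design with $m$ measurements from which every signal in the model is recovered despite any $\lfloor\eta m\rfloor$ gross errors. After polynomial-time decoding and $t$ greedy iterations, the error is at most*
$$e^{-ct}\|x^\star\|_2+\exp\big(C(1-2\eta)^{-4}\big)\frac{\|w\|_1}{\sqrt m},$$
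*where the Frobenius norm is used for matrices.*

## 6 Conclusion and discussions

With designed measurements, gross errors can be corrected stably and in polynomial time at any fixed distance from the Singleton bound. The algebraic structure of the functions locates the errors, and the expansion of the surface keeps this procedure stable as the dimension grows.

The result has three limitations. First, the constant $\exp(O(\varepsilon^{-4}))$ is far too large to be a practical guarantee, and we do not know its optimal growth. We report no simulations. Second, the slack in Corollary 2 is $\varepsilon n$, so it does not give a useful scheme with $(2+\delta)k$ measurements when $k$ is much smaller than $n$. Third, the decoder relies on the design and says nothing about a matrix that is prescribed in advance.

## 7 Appendix: computing the spaces

We complete the proof of Theorem 2 by giving a basis of $\mathcal F_a$ through a convergent iteration.

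*Parameters.* Choose a real number $\xi_e$ for each edge, and a real polynomial $Q_v$ of degree at most $a-3$ for each vertex. When $a=2$, take $Q_v=0$. Altogether there are $\frac32N+(a-2)N=(a-\frac12)N$ parameters. Write $\xi_{v,j}$ for the number on the $j$-th edge at $v$. Let $\Pi(z)=\prod_j(z-\alpha_j)$, and let $\phi_1,\phi_2,\phi_3$ be the quadratic Lagrange polynomials for the nodes $\alpha_j$.

*The iteration.* Consider tuples $h=(h_{v,j})$, where $h_{v,j}$ is holomorphic on $|z-\alpha_j|<\rho$, continuous on the closed disc, real on its real diameter, and zero at $\alpha_j$. Give these tuples the supremum norm. Define
$$P_v=\Pi Q_v+\sum_j\phi_j\cdot\Big(\xi_{v,j}-\sum_{l\ne j}h_{v,l}(\gamma_l(\alpha_j))\Big),$$
and consider the equations
$$h_{\pi_j(v),j}(z)=P_v(z)+\sum_{l\ne j}h_{v,l}(\gamma_l(z))-\xi_{v,j}. \tag{20}$$
The right side vanishes at $\alpha_j$ and is holomorphic near the disc $|z-\alpha_j|\le1$. By the Schwarz lemma,
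$$|h_{v,l}(\gamma_l(z))|\le\frac{\rho\,\|h\|}{|z-\alpha_l|}\qquad\text{when }|z-\alpha_l|\ge\rho .$$
So the part of the right side that depends on $h$ is at most $C\rho\|h\|$ on $|z-\alpha_j|\le1$. Choose $\rho$ with $C\rho\le1/2$. Then (20) is the fixed-point equation of a contraction, and its unique solution depends linearly on the parameters.

Set $f_v(z)=P_v(z)+\sum_jh_{v,j}(\gamma_j(z))$. Near the $j$-th circle, (20) gives
$$f_v(z)=\xi_{v,j}+h_{\pi_j(v),j}(z)+h_{v,j}(\gamma_j(z)).$$
This expression is unchanged when $(v,z)$ is replaced by $(\pi_j(v),\gamma_j(z))$. Hence (13) holds and $f\in\mathcal F_a$.

The parameters can be read off from $f$. The number $\xi_{v,j}$ is the mean of $f_v$ on $|z-\alpha_j|=1$. The polynomial $P_v$ is obtained from Cauchy integrals on $|z|=11$, and $Q_v$ is its quotient by $\Pi$. The parametrization is therefore injective, and by (14) it is onto $\mathcal F_a$.

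*Precision.* Take each unit parameter vector in turn, and iterate (20) from $h=0$. The iterates are bounded by $C^b$ on the discs $|z-\alpha_j|\le1$. Their Taylor coefficients in the variable $(z-\alpha_j)/\rho$ thus decay geometrically. So $O(\ell+b)$ iterations, with series truncated at degree $O(\ell+b)$, give all sample values to $\ell$ bits in polynomial time.

It remains to check that the resulting basis can be orthonormalized with polynomially many extra bits. Apply (15) with $\lambda=Cb\log(bN)$, and use the mean value inequality on discs of radius $1/2$. This shows that $|f|\le e^M(bN)^{Cb}$ on the circles $|z-\alpha_j|=1$ and $|z|=11$ of every sheet. Since $a\le b-2$, Lemma 4 gives a sample value of modulus at least $e^{M-5C_3b^3}$. Hence every parameter is at most $e^{Cb^3}(bN)^{Cb}$ times the largest sample value in modulus. The logarithm of the condition number of the basis is therefore $O(b^3+b\log N)$, as required. ∎

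## References

[1] N. H. Nguyen, S. Chin and T. D. Tran. A unified iterative greedy algorithm for sparsity-constrained optimization. Manuscript.

[2] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

[3] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[4] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

[5] D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete Comput. Geom.*, 2006.

[6] M. Wang, W. Xu and A. Tang. The limits of error correction with $\ell_p$ decoding. *ISIT*, 2010.

[7] S. Karmalkar, A. R. Klivans and P. K. Kothari. List-decodable linear regression. arXiv:1905.05679.

[8] P. Raghavendra and M. Yau. List decodable learning via sum of squares. arXiv:1905.04660.

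[9] N. H. Nguyen and T. D. Tran. Exact recoverability from dense corrupted observations via $\ell_1$ minimization. *IEEE Trans. Inform. Theory*, 2013.

[10] D. L. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory*, 2013.

[11] J. K. Wolf. Redundancy, the discrete Fourier transform, and impulse noise cancellation. *IEEE Trans. Commun.*, 1983.

[12] M. Akçakaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. *IEEE Trans. Signal Process.*, 2008.

[13] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[14] M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.

[15] Y. Wang. Random matrices and erasure robust frames. *J. Fourier Anal. Appl.*, 2018.

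[16] N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. *FOCS*, 1995.

[17] V. Guruswami and P. Indyk. Linear-time encodable/decodable codes with near-optimal rate. *IEEE Trans. Inform. Theory*, 2005.

[18] V. D. Goppa. Codes on algebraic curves. *Soviet Math. Dokl.*, 1981.

[19] L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. U.S. Patent 4,633,470, 1986.

[20] A. N. Skorobogatov and S. G. Vlăduţ. On the decoding of algebraic-geometric codes. *IEEE Trans. Inform. Theory*, 1990.

[21] R. Pellikaan. On decoding by error location and dependent sets of error positions. *Discrete Math.*, 1992.

[22] P. Buser. Cubic graphs and the first eigenvalue of a Riemann surface. *Math. Z.*, 1978.

[23] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[24] A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 1984.

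[25] V. Guruswami, J. R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.

[26] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *FOCS*, 2015.

[27] M. B. Cohen. Ramanujan graphs in polynomial time. *FOCS*, 2016.

[28] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009.

[29] K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. *IEEE Trans. Inform. Theory*, 2010.

[30] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.
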